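# A Short Proof of Unbiasedness for the Overcomplete Estimator under Treatment Dependent Network Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment can change the network through which its own effects spread. Shankar, Sinha and Fiterau (2025) showed that one Bernoulli experiment still gives an unbiased estimate of the global average treatment effect, under three conditions. Each edge responds only to the treatment of its source, interactions have order at most $\beta$, and a superset of every neighbourhood is known in advance. We prove this theorem from one identity: given any $\beta$ or fewer treatments in the superset, the weight of their estimator averages to the Horvitz–Thompson weight of those treatments. The proof uses no moment formula, matrix inverse or orthogonal expansion, and it allows unequal treatment probabilities and dependent edges. We also show that their second, undercomplete estimator is biased as printed. For the same design and edge model, we give a leave-one-out version that is unbiased under linear anonymous interference, provided the realised edges are observed and each unit has a known conserved neighbour.

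## 1 INTRODUCTION

Randomised experiments are easiest to analyse when a unit responds only to its own treatment. In social and economic settings it often responds to the treatments of its neighbours too, which is called interference [Hudgens and Halloran, 2008]. The neighbours may themselves change during the experiment. For example, offering savings accounts to some households can alter their financial ties with others [Comola and Prina, 2021].

Shankar et al. [2025], henceforth SSF, study this situation. Their main result, Theorem A.1, says that an explicit weighted average of the outcomes is unbiased for the global effect. Its first-order case is their Proposition 5.1. Their proof computes the mixed moment of every outcome term with every weight term, and then adds these moments by the binomial theorem. We show that none of these moments has to be computed.

**Contribution.** We prove the theorem of SSF for every order $\beta$, under their hypotheses: a Bernoulli design, edges driven by their source, interactions of order at most $\beta$, and known neighbourhood supersets. The whole proof is one paragraph (Appendix A.1) and invokes no lemma. Separately, we give a counterexample to their Proposition 5.5, on the undercomplete estimator, and prove a corrected statement.

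## 2 RELATED WORK

**Low-Order Interference.** For a known static graph, the estimator studied here is the SNIPE estimator of Cortez-Rodriguez et al. [2023]. Shankar et al. [2024] use it with neighbourhood supersets, and motivate the case $\beta=1$ by removing mean-one ratios from the Horvitz–Thompson (HT) weight. Eichhorn et al. [2024] extend it to general designs through the pseudoinverse of a moment matrix. They also observe, in their Section 3.3, that its weight equals the HT weight when the whole neighbourhood has at most $\beta$ members. We use the same algebra, applied to one interaction at a time inside a neighbourhood of any size.

**Fourier and Taylor Expansions.** The shortest earlier route that we know of is Fourier analysis on the cube [O'Donnell, 2014]. Loomba and Eckles [2026] develop it for off-policy estimation in networks. They project the inverse-probability weight onto a set of Fourier directions and obtain an exact bias formula. Peng et al. [2025] analyse related estimators by Taylor expansion in the treatment probabilities.

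To prove the present theorem by the Fourier route, one sets up an orthonormal basis, expands the outcome and the weight in it, shows that the unwanted coefficients of the outcome vanish, and pairs the remaining ones. Our proof shares the fact behind the third step, namely that an independent centred factor has mean zero. It replaces the other three steps by the distributive law.

**Importance Weights.** The first-order weight appears in slate evaluation [Swaminathan et al., 2017, Vlassis et al., 2021, Chaudhari et al., 2024], and for $\beta=1$ our argument is essentially the familiar one for additive rewards. Conditioning importance weights is the theme of Rowland et al. [2020]. Our identity can also be read as an elementary instance of the Hoeffding [1948] decomposition, although we use no result about that decomposition. We claim neither the estimator nor its connection with HT as new. Our contribution is the reduction of the theorem to this identity.

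Table 1: What each proof uses besides independence of the treatments.

| Proof | Tools |
|---|---|
| SSF | Mixed-moment formula and a binomial summation |
| Cortez-Rodriguez et al. [2023], Eichhorn et al. [2024] | Moment matrix and its (pseudo)inverse, or direct moment calculation |
| Fourier route, as in Loomba and Eckles [2026] | Orthonormal basis, two expansions, pairing of coefficients |
| This paper | $\sum_{S\subseteq T}\prod_{j\in S}x_j=\prod_{j\in T}(1+x_j)$ |

## 3 NOTATION

There are $n$ units, with treatment vector $Z\in\{0,1\}^n$. For $T\subseteq[n]$, we write $Z_T$ for its restriction to $T$. Empty products equal $1$.

Under an assignment $z$, unit $i$ has potential outcome $Y_i(z)$, and $A_{ij}(z)\in\{0,1\}$ indicates an edge from $j$ to $i$. We set $A_{ii}=1$ and $\mathcal N_i(z)=\{j:A_{ij}(z)=1\}$.

Let $\omega$ collect everything settled before randomisation: the potential edges, and the outcome coefficients and neighbour sets introduced below. It may be fixed or random, with any dependence among its components.

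**Standard Causal Assumptions**

- **(A1)** Randomisation: the $Z_j\sim\mathrm{Bernoulli}(p_j)$, with known $0<p_j<1$, are mutually independent, and $Z$ is independent of $\omega$.
- **(A2)** Consistency: $Y_i=Y_i(Z)$ and $A_{ij}=A_{ij}(Z)$.

**Treatment Dependent Edges**

- **(A3)** $A_{ij}(z)=A_{ij}(z_j)$ depends on $z$ only through $z_j$.

The target is the global average treatment effect

$$\tau=\frac1n\sum_{i=1}^n\mathbb E\big[Y_i(\vec1)-Y_i(\vec0)\big].$$

## 4 CHALLENGE AND FORMULATION

**Horvitz–Thompson Weight.** For a fixed set $T$, let

$$H_T=\prod_{j\in T}\frac{Z_j}{p_j}-\prod_{j\in T}\frac{1-Z_j}{1-p_j}=\frac{\mathbb I[Z_T=\vec1]}{P(Z_T=\vec1)}-\frac{\mathbb I[Z_T=\vec0]}{P(Z_T=\vec0)}$$

[Horvitz and Thompson, 1952]. The second form shows that every function $f$ satisfies

$$\mathbb E[f(Z_T)H_T]=f(\vec1)-f(\vec0).\tag{1}$$

SSF show that using the realised neighbourhood in place of $T$ can cause bias, because that set depends on $Z$.

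**Outcome Model.** Fix an integer $\beta\ge1$.

- **(A4)** Additive interference of order $\beta$: for integrable coefficients $c_{i,T}$,

$$Y_i(z)=\sum_{T\subseteq[n],\ |T|\le\beta}c_{i,T}\prod_{j\in T}z_jA_{ij}(z).$$

Only subsets of $\mathcal N_i(z)$ contribute, so this is the model of SSF. The baseline $c_{i,\emptyset}$ can absorb additive noise. Taking $\beta=1$ gives their linear model.

Each summand could be handled by its own weight $H_T$, but only the total $Y_i$ is observed. The challenge is to find one weight that acts as $H_T$ for all the relevant sets $T$.

*Remark 4.1.* SSF impose (A3) in their Section 5.2 and the bound $|T|\le\beta$ in their Lemma A.4. Their theorem relies on both without repeating them, and neither can simply be dropped (Appendix A.3).

## 5 ESTIMATION

Define the mean-zero variables

$$u_j=\frac{Z_j}{p_j}-1,\qquad v_j=\frac{1-Z_j}{1-p_j}-1,\qquad V_j=u_j-v_j=H_{\{j\}}.$$

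### 5.1 OVERCOMPLETE ESTIMATOR

- **(A5)** Neighbourhood superset: a known set $\mathcal M_i$ contains $\mathcal N_i(z)$ for every $z$.

The estimator is

$$\hat\tau^\beta=\frac1n\sum_{i=1}^nY_iW_i,\qquad W_i=\sum_{S\subseteq\mathcal M_i,\ |S|\le\beta}\Big(\prod_{j\in S}u_j-\prod_{j\in S}v_j\Big).$$

When all $p_j=p$, we have $u_j=(Z_j-p)/p$ and $v_j=(p-Z_j)/(1-p)$, so this is exactly the estimator of SSF. It meets the challenge of Section 4 because, for fixed $\omega$,

$$\mathbb E[W_i\mid Z_T]=H_T\qquad\text{whenever }T\subseteq\mathcal M_i\text{ and }|T|\le\beta.$$

**Theorem 5.1** (SSF, Theorem A.1). *Under (A1)–(A5),*

$$\mathbb E[\hat\tau^\beta]=\tau=\frac1n\sum_{i=1}^n\ \sum_{1\le|T|\le\beta}\mathbb E\Big[c_{i,T}\prod_{j\in T}A_{ij}(1)\Big].$$

The proof is in Appendix A.1. If the coefficients are constant and the edges into each unit are independent, the last expectation equals $c_{i,T}\prod_{j\in T}\mathbb E[A_{ij}(1)]$. This is the form given by SSF, once the baseline is omitted and the units are averaged.

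For $\beta=1$ we have $W_i=\sum_{j\in\mathcal M_i}V_j$, which gives the following case.

**Corollary 5.2** (SSF, Proposition 5.1). *Under (A1)–(A5) with $\beta=1$, the estimator $\hat\tau_{\mathrm{OIV}}=\frac1n\sum_iY_i\sum_{j\in\mathcal M_i}V_j$ is unbiased for $\tau$.*

*Remark 5.3.* The proof of unbiasedness uses only that each summand of $Y_i$ depends on at most $\beta$ treatments, all in $\mathcal M_i$. Suppose that (A3) is relaxed to $A_{ij}(z)=A_{ij}(z_i,z_j)$, so that edges respond to both endpoints. The summand indexed by $T$ then depends only on the treatments in $T\cup\{i\}$, and the same proof shows that $\hat\tau^{\beta+1}$ is unbiased. Related pairwise outcome models are treated by Deng et al. [2024] and Peng et al. [2025].

### 5.2 UNDERCOMPLETE ESTIMATOR

Now take $\beta=1$, suppose that the realised edges are observed, and replace (A5) by two assumptions.

- **(A6)** Conserved set: a known nonempty set $\mathcal M_i^c$ lies in $\mathcal N_i(z)\setminus\{i\}$ for every $z$.
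- **(A7)** Anonymous interference: $c_{i,\{j\}}=\gamma_i$ for every $j\in\mathcal N_i(\vec1)\setminus\{i\}$.

For a common probability $p$, Proposition 5.5 of SSF asserts that

$$\hat\tau_{\mathrm{UIV}}=\frac1n\sum_iY_i\Big[V_i+\frac{C_i}{|\mathcal M_i^c|}\sum_{j\in\mathcal M_i^c}V_j\Big],\qquad C_i=\frac1p\sum_kZ_kA_{ik},$$

is unbiased. Here $C_i$ is as in their Equation (6) and their proof. The assertion is false, because $C_i$ and $V_j$ both involve $Z_j$. With constant outcomes $Y_i\equiv1$ on a static graph, $\tau=0$ but $\mathbb E[\hat\tau_{\mathrm{UIV}}]=1/p$ (Appendix A.3).

The edge from a conserved neighbour $j$ is known to exist, so it can be counted as $1$ without using $Z_j$. This leads to

$$\hat\tau_{\mathrm{LOO}}=\frac1n\sum_iY_i\Big[V_i+\frac1{|\mathcal M_i^c|}\sum_{j\in\mathcal M_i^c}V_jD_{ij}\Big],\qquad D_{ij}=1+\sum_{k\ne i,j}\frac{Z_kA_{ik}}{p_k}.$$

**Proposition 5.4.** *Under (A1)–(A4) with $\beta=1$, (A6) and (A7), the estimator $\hat\tau_{\mathrm{LOO}}$ is unbiased for $\tau$.*

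The proof is in Appendix A.2.

## 6 CONCLUSION

Under (A1)–(A5), the overcomplete estimator is unbiased because each summand of an outcome is, on average, multiplied by its own HT weight. The way an edge responds to its source never enters the calculation. The undercomplete estimator is biased as printed, and a leave-one-out degree estimate repairs it.

The proofs require independent assignments and neighbour sets that do not depend on the realised assignment. We have not addressed the variance bounds, asymptotic normality or multi-trial estimator of SSF.

## A PROOFS

Throughout, we condition on $\omega$. By (A1), this leaves the law of $Z$ unchanged.

### A.1 PROOF OF THEOREM 5.1

By (A3)–(A5), $Y_i(z)$ is a sum of terms $f(z_T)$ with $T\subseteq\mathcal M_i$ and $|T|\le\beta$. Fix one such term, and average $W_i$ over the treatments outside $T$. If $S\not\subseteq T$, both products indexed by $S$ contain an independent mean-zero factor, so they vanish. The sets $S$ that remain are all the subsets of $T$. Hence

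$$\mathbb E[W_i\mid Z_T]=\sum_{S\subseteq T}\Big(\prod_{j\in S}u_j-\prod_{j\in S}v_j\Big)=\prod_{j\in T}(1+u_j)-\prod_{j\in T}(1+v_j)=H_T.$$

By (1), $\mathbb E[f(Z_T)W_i]=f(\vec1)-f(\vec0)$. Summing over the terms gives $\mathbb E[Y_iW_i]=Y_i(\vec1)-Y_i(\vec0)$, and averaging over $i$ and $\omega$ gives $\mathbb E[\hat\tau^\beta]=\tau$. The formula for $\tau$ is (A4) evaluated at $\vec1$ and $\vec0$. ∎

### A.2 PROOF OF PROPOSITION 5.4

By (A3), $Z_kA_{ik}=Z_kA_{ik}(1)$. With (A4) and (A7), this gives

$$Y_i=c_{i,\emptyset}+c_{i,\{i\}}Z_i+\gamma_i\sum_{k\ne i}Z_kA_{ik}(1).$$

Apply (1) with $T=\{i\}$, holding the other treatments fixed, to get $\mathbb E[Y_iV_i]=c_{i,\{i\}}$.

For $j\in\mathcal M_i^c$ we have $A_{ij}(1)=1$, so switching on $Z_j$ changes $Y_i$ by $\gamma_i$. It leaves $D_{ij}$ unchanged. Applying (1) in the same way with $T=\{j\}$ gives

$$\mathbb E[Y_iV_jD_{ij}]=\gamma_i\,\mathbb E[D_{ij}]=\gamma_i\sum_{k\ne i}A_{ik}(1).$$

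The $i$th summand of $\hat\tau_{\mathrm{LOO}}$ therefore has mean $c_{i,\{i\}}+\gamma_i\sum_{k\ne i}A_{ik}(1)=Y_i(\vec1)-Y_i(\vec0)$. Averaging over $i$ and $\omega$ completes the proof. ∎

### A.3 COUNTEREXAMPLES

Let all $p_j=p$. By (1) and independence, $\mathbb E[V_jZ_k]=\mathbb I[j=k]$.

**The hypotheses in Remark 4.1.** Take $n=2$, $\beta=1$, $\mathcal M_1=\{1,2\}$, $Y_1(z)=z_1z_2$ and $Y_2\equiv0$. Then $\tau=1/2$, whereas

$$\mathbb E[\hat\tau^1]=\tfrac12\,\mathbb E[Z_1Z_2(V_1+V_2)]=p.$$

So the estimator is biased for every $p\ne1/2$. This outcome arises from an order-two interaction on a static graph, which violates only the order bound. It also arises from the linear term $z_2A_{12}(z)$ with $A_{12}(z)=z_1$, which violates only (A3).

**The estimator $\hat\tau_{\mathrm{UIV}}$.** Take a static graph in which every unit has a neighbour other than itself, and choose any sets satisfying (A6). Set $c_{i,\emptyset}=1$ and all other coefficients to zero. All the assumptions hold, and $\tau=0$. However, $\mathbb E[V_i]=0$ and $\mathbb E[V_jC_i]=1/p$ for each $j\in\mathcal M_i^c$, so $\mathbb E[\hat\tau_{\mathrm{UIV}}]=1/p$.

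The display defining this estimator in SSF leaves the range of the inner sum unspecified. The bias is the same if $C_i$ is read as $p^{-1}\sum_{k\in K_i}Z_k$ for any fixed $K_i\supseteq\mathcal M_i^c$.
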